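\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}

\title{A Short Convergence Proof for\\ Blind Federated Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit blind federated edge learning (FEEL), in which devices with no channel state information (CSI) send model updates over a fading channel to a multi-antenna parameter server (PS) with imperfect CSI. Amiri, Duman, G\"und\"uz, Kulkarni, and Poor bounded the convergence rate of this scheme through nine lemmas. We give a self-contained proof based on two short computations. The first finds the aggregation error from the variance of a single scalar product, without separating signal, interference, and noise. The second is a telescoping sum along the local iterations of a single device, adapted from the analysis of incremental subgradient methods. The proof covers any number of local iterations, the whole range of learning rates, and non-Gaussian CSI errors. It also gives a tighter bound, in which the explicit data heterogeneity term and the term that is cubic in the number of local iterations are absent.
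\end{abstract}

\section{Introduction}

When many wireless devices train a common model, the parameter server (PS) needs only the average of their updates. A multiple access channel (MAC) adds the transmitted signals, so it can form this average over the air. Fading distorts the sum, and correcting it at the devices requires channel state information (CSI) at the transmitters (CSIT). The \textit{blind federated edge learning} (FEEL) scheme of \cite{Blind19,Blind} leaves the correction to the PS, which combines its antennas using only an estimate of the sum of the channel gains.

The convergence guarantee for this scheme is \cite[Theorem 1]{Blind}.\footnote{All statement numbers and comments concerning \cite{Blind} refer to its arXiv version of October 2020.} Its proof separates the aggregation error from the error of noiseless averaging. The aggregation error is expanded into five terms, whose real and imaginary parts are evaluated in five lemmas. For noiseless averaging, the first local iteration is treated apart from the others, and the resulting inner products are bounded through the local minima and two weighted Cauchy--Schwarz inequalities.

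This analysis remains in use. Its two principal lemmas are invoked in \cite{Elshazly} for age-aware transmission, and a bound of the same form is derived in \cite{Bagci} for energy-harvesting devices. A short analysis of sum-channel combining appears in \cite{WeiRO}; it assumes one local iteration and perfect knowledge of the sum channel, and it also separates signal, interference, and noise. Multiple local iterations are commonly handled through a virtual averaged sequence, as in \cite{Li,WeiShen}. The one-step bounds there restrict the learning rate in terms of the smoothness constant, so they do not cover the range allowed in \cite{Blind}. Subgradient arguments, which need no smoothness, are applied to projected federated averaging with convex losses in \cite{Rahimi}.

In this paper, we keep the separation into two errors from \cite{Blind} and replace the analysis of each. For the aggregation error, we regress the channel estimate on the received symbol. The variance of their product is then seen to be the product of their variances, which accounts for all five terms at once. For jointly circular Gaussian variables this identity is classical, and is a case of Reed's moment theorem \cite{Reed}; regression also accommodates a non-Gaussian CSI error. For the local iterations, we use the cycle inequality of Nedi\'c and Bertsekas \cite[Lemma 2.1]{NB} (see \cite{Ram} for stochastic versions), viewing the work of one device as a cycle through identical functions. We prove the form that we need, which requires only second moments of the gradients actually computed. Neither tool is new. Our contribution is to show that together they give the entire theorem, with no case distinctions and with smaller coefficients.

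\textit{Notations}: We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entry-wise product, and an overline for complex conjugation. The circularly symmetric complex Gaussian law of variance $\sigma^2$ is $\mathcal{CN}(0,\sigma^2)$, and $\mathrm{Var}(X)=\E|X-\E X|^2$. For even $d$, a vector $\bv\in\mathbb{R}^d$ is identified with the vector in $\mathbb{C}^{d/2}$ with entries $v_i+\sqrt{-1}\,v_{d/2+i}$. This identification preserves norms.

\section{System Model}\label{SecModel}

Each of $M$ devices has a differentiable loss function $F_m:\mathbb{R}^d\to\mathbb{R}$, and the global loss is
\begin{align}\label{EqF}
F(\bth)=\frac1M\sum_{m=1}^M F_m(\bth).
\end{align}
The initial model $\bth(0)$ and the learning rates $\eta(t)>0$ are deterministic. In global iteration $t$, device $m$ starts from $\bth_m^1(t)=\bth(t)$ and takes $\tau$ stochastic gradient steps,
\begin{align}\label{EqSGD}
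\bth_m^{i+1}(t)=\bth_m^i(t)-\eta(t)\,\bg_m^i(t),\quad i\in[\tau],
\end{align}
where the conditional mean of $\bg_m^i(t)$, given the past, is $\nabla F_m(\bth_m^i(t))$. The local updates and their average are
\begin{align}
\Delta\bth_m(t)\triangleq\bth_m^{\tau+1}(t)-\bth(t),\qquad
\Delta\bth(t)\triangleq\frac1M\sum_{m=1}^M\Delta\bth_m(t).
\end{align}

As in the setting of \cite[Theorem 1]{Blind}, each global iteration uses one symbol on each of $d/2$ subchannels. When device $m$ transmits $\bx_m(t)\in\mathbb{C}^{d/2}$, the received signal and the channel estimate at PS antenna $k\in[K]$ are
\begin{align}\label{EqChannel}
\by_k(t)=\sum_{m=1}^M\bh_{m,k}(t)\circ\bx_m(t)+\bz_k(t),\qquad
\widehat{\bh}_k(t)=\sum_{m=1}^M\bh_{m,k}(t)+\tilde{\bh}_k(t).
\end{align}
The entries of $\bh_{m,k}(t)$ are $\mathcal{CN}(0,\sigma_h^2)$ with $\sigma_h>0$, and those of $\bz_k(t)$ are $\mathcal{CN}(0,\sigma_z^2)$. The entries of the CSI error $\tilde{\bh}_k(t)$ may have any law with mean zero and variance $\tilde\sigma_h^2$. On each subchannel, all these variables are mutually independent; different subchannels may be dependent. The channel variables of iteration $t$ are independent of everything generated before that transmission.

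\begin{remark}\label{RemWeights}
In \cite{Blind}, $F$ is introduced with weights proportional to the dataset sizes, while the updates are averaged uniformly. The proof there uses \eqref{EqF} in its Appendices C and D, as is correct for datasets of equal size. We make this convention explicit because the bound can fail without it; see Section~\ref{SecExamples}.
\end{remark}

\section{Analog Aggregation without CSIT}

The scheme of \cite{Blind} uses a deterministic power scaling factor $\alpha_t>0$, and device $m$ transmits $\bx_m(t)=\alpha_t\Delta\bth_m(t)$. The PS correlates each received signal with its channel estimate and updates the model:
\begin{align}\label{EqEstimator}
\Delta\widehat{\bth}(t)\triangleq\frac{1}{\alpha_tKM\sigma_h^2}\sum_{k=1}^K\overline{\widehat{\bh}_k(t)}\circ\by_k(t),\qquad
\bth(t+1)=\bth(t)+\Delta\widehat{\bth}(t).
\end{align}
The quality of the CSI will enter only through
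\begin{align}
\kappa\triangleq1+\frac{\tilde\sigma_h^2}{M\sigma_h^2},
\end{align}
which equals one for perfect CSI.

\section{Convergence Analysis}

\subsection{Preliminaries}

\begin{assumption}\label{AsConvex}
There is a $\mu>0$ such that, for all $m\in[M]$ and $\bv,\bw\in\mathbb{R}^d$,
\begin{align}
F_m(\bv)\ge F_m(\bw)+\langle\nabla F_m(\bw),\bv-\bw\rangle+\frac\mu2\|\bv-\bw\|^2.
\end{align}
\end{assumption}

\begin{assumption}\label{AsGrad}
For all $m\in[M]$, $i\in[\tau]$, and $t\ge0$, we have $\E\|\bg_m^i(t)\|^2\le G^2$.
\end{assumption}

Here $\E$ averages over all mini-batches and channel variables. Thus Assumption~\ref{AsGrad} follows from \cite[Assumption 3]{Blind}, whether the latter is read conditionally on the iterate or not. We never use a gradient bound that is uniform over $\mathbb{R}^d$, which would contradict strong convexity, as noted in \cite{Khaled}.

Let $\bth^*$ be the minimizer of $F$, and put $F^*=F(\bth^*)$. The heterogeneity measure of \cite{Blind} is $\Gamma\triangleq F^*-\frac1M\sum_{m=1}^M\min F_m$. We use only the fact that $\Gamma\ge0$.

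\subsection{Convergence Rate}

The first assertion below is \cite[Theorem 1]{Blind},\footnote{The scaling factor in $B(i)$ is printed as $\alpha_t$ in \cite{Blind}. It is the factor of iteration $i$, as in the recursion that ends Appendix A there.} and the second strengthens it.

\begin{theorem}\label{ThmMain}
Under Assumptions \ref{AsConvex} and \ref{AsGrad}, if $0<\eta(t)\le\min\{1,\frac1{\mu\tau}\}$ for all $t$, then
\begin{subequations}
\begin{align}\label{EqMain}
\E\|\bth(t)-\bth^*\|^2\le\Big(\prod_{i=0}^{t-1}A(i)\Big)\|\bth(0)-\bth^*\|^2+\sum_{j=0}^{t-1}B(j)\prod_{i=j+1}^{t-1}A(i),
\end{align}
where
\begin{align}
A(i)\triangleq{}&1-\mu\eta(i)\big(\tau-\eta(i)(\tau-1)\big),\\
B(i)\triangleq{}&\frac{\kappa\eta^2(i)\tau^2G^2}{K}+\frac{\kappa\sigma_z^2d}{2\alpha_i^2KM\sigma_h^2}
+\big(1+\mu(1-\eta(i))\big)\eta^2(i)G^2\frac{\tau(\tau-1)(2\tau-1)}6\nonumber\\
&+(\tau^2+\tau-1)\eta^2(i)G^2+2\eta(i)(\tau-1)\Gamma.
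\end{align}
\end{subequations}
Moreover, under the sole learning rate condition $0<\eta(t)\le\frac1{\mu\tau}$, inequality \eqref{EqMain} holds with $A$ and $B$ replaced by
\begin{align}\label{Eqab}
a(i)\triangleq1-\mu\tau\eta(i),\qquad
b(i)\triangleq\Big(1+\frac\kappa K\Big)\eta^2(i)\tau^2G^2+\frac{\kappa\sigma_z^2d}{2\alpha_i^2KM\sigma_h^2}.
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{AppThm}.
\end{proof}

\begin{corollary}
If $F$ is also $L$-smooth, then $\E F(\bth(t))-F^*$ is at most $L/2$ times either bound of Theorem~\ref{ThmMain}, since $F(\bth)-F^*\le\frac L2\|\bth-\bth^*\|^2$.
\end{corollary}

\begin{remark}
Take a constant learning rate $\eta$ and $\alpha_t^2=P/(\eta\tau G)^2$. By \eqref{EqDrift}, each device then spends expected energy at most $P$ per iteration. As $t\to\infty$, the first bound tends to $B/(1-A)\ge2(\tau-1)\Gamma/(\mu\tau)$, however small $\eta$ is. The second tends to
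\begin{align}
\frac{b}{1-a}=\frac{\eta\tau G^2}{\mu}\Big(1+\frac\kappa K+\frac{\kappa\sigma_z^2d}{2PKM\sigma_h^2}\Big),
\end{align}
which is proportional to $\eta$ for a given $G$. Data heterogeneity affects this bound only through $G$.
\end{remark}

\section{Numerical Examples}\label{SecExamples}

We first compare the coefficients at $t=0$ for the parameters of \cite[Fig.~3(a)]{Blind} with $K=800$. These are $d=307498$, $M=20$, $\tau=5$, $\eta(0)=1/5$, and $\mu=G=\Gamma=\kappa=\alpha_0=\sigma_h=\sigma_z=1$. Substitution gives $A(0)=0.16$ and $B(0)\approx14.53$, against $a(0)=0$ and $b(0)\approx10.61$.

We next justify Remark~\ref{RemWeights}. Let $M=d=2$, $K=\tau=\kappa=\sigma_h=\sigma_z=1$, $\eta(t)=\eta=1/20$, $\alpha_t=20$, and $\bth(0)=\boldsymbol{0}$. For a unit vector $\bu$, take $F_1(\bth)=\frac12\|\bth-\bu\|^2$ and $F_2(\bth)=\frac12\|\bth+\bu\|^2$, with exact gradients and $\mu=1$. Lemma~\ref{LemChannel} gives $\E\bth(t)=\boldsymbol{0}$ and, for $q_t=\E\|\bth(t)\|^2$,
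\begin{align}
q_{t+1}=(1-\eta)^2q_t+\eta^2(q_t+3/2).
\end{align}
Hence $q_t\le1$ for all $t$, and Assumption~\ref{AsGrad} holds with $G^2=2$. If the global loss were $\frac34F_1+\frac14F_2$, its minimizer would be $\bu/2$. At $t=1$, the left side of \eqref{EqMain} would then be at least $1/4$, while the right side would be $(1-\eta)/4+9\eta^2/2=0.24875$.

\section{Conclusions}

We have derived the convergence theorem for blind FEEL from one variance identity and one telescoping sum. The identity concerns one antenna and one subchannel, and the sum concerns one device, so no cross terms between devices have to be evaluated. The resulting coefficients agree with those of \cite{Blind} for one local iteration and are smaller for two or more.

\appendices

\section{Proof of Theorem \ref{ThmMain}}\label{AppThm}

Throughout the appendices we fix $t$ and omit it where possible; in particular, $\bth=\bth(t)$. Since $\bth_m^i-\bth=-\eta\sum_{l<i}\bg_m^l$, the triangle inequality in mean square and Assumption~\ref{AsGrad} give
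\begin{align}\label{EqDrift}
\E\|\bth_m^i-\bth\|^2\le(i-1)^2\eta^2G^2,\quad i\in[\tau+1].
\end{align}
Let $\E_{\rm ch}$ denote expectation over the channel variables of iteration $t$, with everything before the transmission held fixed.

\begin{lemma}\label{LemChannel}
The estimate \eqref{EqEstimator} satisfies $\E_{\rm ch}\Delta\widehat{\bth}=\Delta\bth$ and
\begin{align}\label{EqMSE}
\E_{\rm ch}\|\Delta\widehat{\bth}-\Delta\bth\|^2=\frac{\kappa}{KM}\Big(\sum_{m=1}^M\|\Delta\bth_m\|^2+\frac{\sigma_z^2d}{2\alpha_t^2\sigma_h^2}\Big).
\end{align}
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{AppChannel}.
\end{proof}

By \eqref{EqDrift}, Lemma~\ref{LemChannel}, and induction on $t$, all iterates have finite second moments.

\begin{lemma}\label{LemLocal}
For every device $m$,
\begin{align}\label{EqLocal}
\E\|\bth_m^{\tau+1}-\bth^*\|^2\le\E\|\bth-\bth^*\|^2-2\eta\tau\,\E\big[F_m(\bth)-F_m(\bth^*)\big]+\eta^2\tau^2G^2.
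\end{align}
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{AppLocal}.
\end{proof}

The two lemmas yield
\begin{align}
\E\|\bth(t+1)-\bth^*\|^2
&\overset{\rm(a)}{=}\E\Big\|\frac1M\sum_{m=1}^M(\bth_m^{\tau+1}-\bth^*)\Big\|^2+\E\|\Delta\widehat{\bth}-\Delta\bth\|^2\nonumber\\
&\overset{\rm(b)}{\le}\E\|\bth-\bth^*\|^2-2\eta\tau\,\E\big[F(\bth)-F^*\big]+b(t)\nonumber\\
&\overset{\rm(c)}{\le}a(t)\,\E\|\bth-\bth^*\|^2+b(t).\label{EqRecursion}
\end{align}
Step (a) uses $\E_{\rm ch}\Delta\widehat{\bth}=\Delta\bth$. In (b), the first term is bounded by convexity of $\|\cdot\|^2$ and the average of \eqref{EqLocal} over $m$, and the second by \eqref{EqMSE} and \eqref{EqDrift} with $i=\tau+1$. Step (c) uses $F(\bth)-F^*\ge\frac\mu2\|\bth-\bth^*\|^2$, which is strong convexity of $F$ at its minimizer.

For $\eta\le1/(\mu\tau)$ we have $a(t)\ge0$, so iterating \eqref{EqRecursion} proves the second assertion. If also $\eta\le1$, then
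\begin{align}
A(t)-a(t)&=\mu\eta^2(\tau-1)\ge0,\\
B(t)-b(t)&=(\tau-1)\Big(\big(1+\mu(1-\eta)\big)\eta^2G^2\frac{\tau(2\tau-1)}6+\eta^2G^2+2\eta\Gamma\Big)\ge0,
\end{align}
and the first assertion follows from the second.

\section{Proof of Lemma \ref{LemChannel}}\label{AppChannel}

All moments in this appendix are taken under $\E_{\rm ch}$. On one antenna and one subchannel, \eqref{EqChannel} reads $y=\sum_mh_mx_m+z$ and $\hat h=\sum_mh_m+\tilde h$. By independence,
\begin{align}\label{EqMoments}
\E\big[\overline{\hat h}\,y\big]=\sigma_h^2\sum_{m=1}^Mx_m,\qquad
\E|\hat h|^2=\kappa M\sigma_h^2,\qquad
v\triangleq\E|y|^2=\sigma_h^2\sum_{m=1}^M|x_m|^2+\sigma_z^2.
\end{align}
The first equality, with \eqref{EqEstimator} and $\bx_m=\alpha_t\Delta\bth_m$, shows that the estimate is unbiased.

Choose $c\in\mathbb{C}$ so that $\sum_mh_m-cy$ is uncorrelated with $y$. These two variables are jointly circular Gaussian, and hence independent. Since $\tilde h$ is independent of the pair, we can write $\hat h=cy+w$, where $w$ has mean zero and is independent of $y$. The two terms of $\overline{\hat h}\,y=\overline c\,|y|^2+\overline w\,y$ are therefore uncorrelated. Also, $|y|^2$ is exponential with mean $v$, so its variance is $v^2$. Thus
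\begin{align}\label{EqProduct}
\mathrm{Var}\big(\overline{\hat h}\,y\big)=|c|^2v^2+v\,\E|w|^2=v\,\E|\hat h|^2=v\kappa M\sigma_h^2.
\end{align}
A complex entry of $\Delta\widehat{\bth}$ is the sum of $K$ independent such products divided by $\alpha_tKM\sigma_h^2$, so its variance is $\kappa v/(\alpha_t^2KM\sigma_h^2)$. Over the $d/2$ subchannels, the values of $v$ add up to $\alpha_t^2\sigma_h^2\sum_m\|\Delta\bth_m\|^2+\sigma_z^2d/2$. This gives \eqref{EqMSE}.

\section{Proof of Lemma \ref{LemLocal}}\label{AppLocal}

Conditional Jensen's inequality gives $\E\|\nabla F_m(\bth_m^i)\|^2\le\E\|\bg_m^i\|^2\le G^2$ for $i\in[\tau]$; this includes the starting point $\bth_m^1=\bth$. Put $\delta\triangleq\E[F_m(\bth)-F_m(\bth^*)]$. Unbiasedness, followed by two uses of convexity, gives
\begin{align}
\E\langle\bg_m^i,\bth_m^i-\bth^*\rangle
&=\E\langle\nabla F_m(\bth_m^i),\bth_m^i-\bth^*\rangle
\ge\E\big[F_m(\bth_m^i)-F_m(\bth^*)\big]\nonumber\\
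&\ge\delta+\E\langle\nabla F_m(\bth),\bth_m^i-\bth\rangle
\ge\delta-(i-1)\eta G^2,
\end{align}
where the last step is the Cauchy--Schwarz inequality with \eqref{EqDrift}. (The expected losses are finite by the first inequality, since $F_m$ is bounded below.) Expanding the square in one step of \eqref{EqSGD}, we obtain
\begin{align}
\E\|\bth_m^{i+1}-\bth^*\|^2-\E\|\bth_m^i-\bth^*\|^2
&=-2\eta\,\E\langle\bg_m^i,\bth_m^i-\bth^*\rangle+\eta^2\,\E\|\bg_m^i\|^2\nonumber\\
&\le-2\eta\delta+(2i-1)\eta^2G^2.
\end{align}
Summing over $i\in[\tau]$ and using $\sum_{i=1}^\tau(2i-1)=\tau^2$ proves \eqref{EqLocal}.

\end{document}
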